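# Worst-case variance ratios for direct and indirect effects with equivalent sets of intermediate variables and covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two sets of intermediate variables and covariates may identify the same natural direct and indirect effects and yet estimate them with different accuracy. Kuroki (2016) gave sufficient conditions for ordering the asymptotic variances of two nested sets. For the indirect effect, we determine the largest possible ratio of the variances of any two valid sets, in any directed acyclic graph with a randomized treatment, allowing unobserved variables. If $\rho$ is the allocation ratio and $K$ bounds the likelihood ratio between the arms, the answer is $1$, $\max\{1,(K-1)^2/(1+\rho K)\}$ or $\infty$, and two d-separation statements decide which. We also obtain necessary and sufficient conditions for a variance ordering for both effects. The value $K=\rho+2$ is a sharp threshold. Up to it, some minimal valid set is always optimal for the indirect effect. Beyond it, the non-redundant sets can be ranked in any order, independently for the two effects.

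## 1. Introduction

Mediation analysis splits the total effect of a treatment $X$ on a response $Y$ into a natural direct effect (NDE) and a natural indirect effect (NIE) (Robins and Greenland [15], Pearl [13]). The investigator can often choose what to measure. A biomarker may be taken early or late in a trial, and a production line may be monitored at any of several stages. Adapting a notion of Pearl and Paz [14], Kuroki [7] called two sets of variables weakly equivalent when they give the same effects, and asked which of them gives the more accurate estimates.

His main result on this question, Theorem 4 of [7], compares a set $\mathbf T$ with a larger set. If the added variables are independent of $Y$ given $X$ and $\mathbf T$, they reduce neither variance. If they are independent of $X$ given $\mathbf T$, they do not reduce the variance of the NIE, provided that the arm sizes satisfy

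$$1+n_2\operatorname{pr}(\mathbf t|x_2)\le n_1\operatorname{pr}(\mathbf t|x_1)\quad\text{for all }\mathbf t. \tag{1}$$

The same holds for the NDE under a further covariance condition. These conditions are only sufficient, and (1) never holds in a balanced trial. The theorem also does not say how much can be lost when they fail.

For total effects, the selection problem is now well understood. Following Kuroki and Cai [8], optimal adjustment sets were found by Henckel *et al.* [4] and Rotnitzky and Smucler [16]. With unobserved variables, their existence was studied by Smucler *et al.* [18] and Runge [17] and characterized by Kim *et al.* [5]. For mediation, Tchetgen Tchetgen and Shpitser [19] derived efficiency bounds for a given set, and Diop *et al.* [2] examined the effect of adding pure predictors. The NDE functional of [7] has the form of an effect on the treated, for which an added predictor of the response can be harmful (White and Lu [20], Kitagawa and Muris [6]). Okubo [11] gave exact variance identities for that effect under the two independence conditions above, and a graph with no optimal set. None of these works characterizes the pairs of sets that are ordered for the NDE or NIE, or finds their worst-case variance ratio.

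We address both problems. For the NIE we compute the worst-case ratio for every pair of valid sets, nested or not, and show that a single sequence of distributions is worst for all competitors of a given set (Theorem 2). The same theorem gives a necessary and sufficient condition for an ordering for the NDE. The upper bounds come from one identity, which contains both parts of Kuroki's theorem and requires no conditional independence (Theorem 1). Finally, we show that beyond the threshold the graph places no restriction on the rankings of non-redundant sets (Theorem 3).

Section 2 fixes the estimators and the graphical setting. Section 3 compares nested sets, and Section 4 treats arbitrary pairs and variable selection. Section 5 gives numerical examples and Section 6 a discussion. The extremal distributions are constructed in the Appendix.

## 2. Preliminaries

### 2.1. Estimators and their variances

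As in [7], $X\in\{x_1,x_2\}$ and $Y\in\{0,1\}$ are dichotomous, and the other variables take finitely many values. We observe $n_i$ independent subjects in arm $x_i$, with $n_1/n_2\to\rho\in(0,\infty)$. Moments given $X=x_i$ are written $E_i$, $\operatorname{var}_i$ and $\operatorname{cov}_i$.

Let $\mathbf T$ be a set of variables such that $\operatorname{pr}(\mathbf t|x_1)>0$ whenever $\operatorname{pr}(\mathbf t|x_2)>0$, and put

$$m_T=E_1(Y|\mathbf T),\qquad w_T=\frac{\operatorname{pr}(\mathbf T|x_2)}{\operatorname{pr}(\mathbf T|x_1)},\qquad \theta_T=E_2(m_T),\qquad \mu_i=E_i(Y).$$

Then $E_2f(\mathbf T)=E_1\{w_Tf(\mathbf T)\}$, and $E_1(w_U|\mathbf T)=w_T$ for $\mathbf T\subset\mathbf U$. Under the identification conditions of [7],

$$\mathrm{NDE}=\theta_T-\mu_2,\qquad \mathrm{NIE}=\mu_1-\theta_T.$$

Both effects are estimated by substituting the relative frequencies within each arm. Weak equivalence of $\mathbf T$ and $\mathbf U$ means that $\theta_T=\theta_U$.

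The error $\hat\theta_T-\theta_T$ equals the mean of $\hat w_T(Y-m_T)$ over the first arm plus the mean of $m_T-\theta_T$ over the second. Replacing $\hat w_T$ by $w_T$ changes it by $o_p(n_1^{-1/2})$. Hence the estimator of $\theta_T-\alpha\mu_1-\beta\mu_2$, scaled by $\sqrt{n_1}$, has asymptotic variance

$$
\begin{aligned}
v(\mathbf T)&=\operatorname{var}_1\{w_T(Y-m_T)-\alpha Y\}+\rho\operatorname{var}_2(m_T-\beta Y)\\
&=E_1\{(w_T^2-2\alpha w_T)(Y-m_T)^2\}+\rho\operatorname{var}_2(m_T)-2\rho\beta\operatorname{cov}_2(m_T,Y)+c,
\end{aligned}\tag{2}
$$

where $c=\alpha^2\operatorname{var}_1(Y)+\rho\beta^2\operatorname{var}_2(Y)$. The choices $(\alpha,\beta)=(0,1)$ and $(1,0)$ give the variances for the NDE and the NIE:

$$v_D(\mathbf T)=E_1\{w_T^2(Y-m_T)^2\}+\rho\operatorname{var}_2(m_T-Y),\qquad v_I(\mathbf T)=r(\mathbf T)+e(\mathbf T), \tag{3}$$

where

$$r(\mathbf T)=E_1\{(w_T-1)^2(Y-m_T)^2\},\qquad e(\mathbf T)=\operatorname{var}_1(m_T)+\rho\operatorname{var}_2(m_T).$$

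After division by $n_1$, these are the leading terms of the formulas in [7, Section 4.2]. Those formulas retain a term of order $n_1^{-2}$, which accounts for the summand $1$ in (1). In the limit, (1) gives $w_T\le\rho$.

### 2.2. Valid sets

Let $G$ be a directed acyclic graph in which $X$ has no parents. Some vertices may be unobserved. Each vertex counts as its own ancestor and descendant.

Some arrows out of $X$ are designated as *direct*. In the simplest case, $X\to Y$ is the only one. We assume that some directed path from $X$ to $Y$ starts with a direct arrow and that another does not, since otherwise one of the two effects vanishes. Let $H$ be $G$ without the direct arrows. Let $\mathbf N$ be the set of vertices other than $X$ that do not descend from the head of a direct arrow. Thus $\mathbf N$ contains no descendant of $Y$.

We write $\perp_H$ for d-separation in $H$ and $\operatorname{An}$ for ancestors in $H$. We use the decomposition, weak union and contraction properties of d-separation (Pearl [12]). We also use the criterion of Lauritzen *et al.* [9]: $\mathbf A\perp_H\mathbf B\,|\,\mathbf C$ holds if and only if $\mathbf C$ separates $\mathbf A$ from $\mathbf B$ in the moral graph of $\operatorname{An}(\mathbf A\cup\mathbf B\cup\mathbf C)$.

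**Definition 1 (Valid set).** A set $\mathbf T\subset\mathbf N$ is *valid* if $X\perp_HY\,|\,\mathbf T$.

The sets considered in Figures 1 and 2 of [7] are valid, with $X\to Y$ as the direct arrow.

**Lemma 1.** *Let $P$ be a positive distribution that factorizes according to $G$. Define $Q$ by substituting $x_1$ for $X$ in the factor of each head of a direct arrow. Then every valid set $\mathbf T$ satisfies*

$$m_T=Q(Y=1|\mathbf T),\qquad \theta_T=Q(Y=1|x_2).$$

*If $\mathbf T\subset\mathbf U$ are both valid, then $E_2(m_U|\mathbf T)=m_T$.*

**Proof.** $Q$ factorizes according to $H$. It agrees with $P$ given $X=x_1$, and also on the margin $\mathbf N\cup\{X\}$. Under $Q$, validity makes $Y$ independent of $X$ given $\mathbf T$, so

$$m_T=Q(Y=1|x_1,\mathbf T)=Q(Y=1|\mathbf T)=Q(Y=1|x_2,\mathbf T).$$

The remaining claims follow by iterated expectation given $X=x_2$. $\square$

Thus all valid sets are weakly equivalent. In a structural model with independent errors, their common value $\theta_T$ is the probability that $Y=1$ when $x_1$ acts through the direct arrows and $x_2$ through the others (Avin *et al.* [1]).

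## 3. Comparison of nested sets

### 3.1. Motivation and definition

The two parts of [7, Theorem 4] rest on different independence conditions. The first implies $m_U=m_T$, and the second implies $w_U=w_T$. Each of them yields the following property, which does not refer to a graph.

**Definition 2 (Conditional equivalence).** Sets $\mathbf T\subset\mathbf U$ are *conditionally equivalent* if $E_2(m_U|\mathbf T)=m_T$, that is, if they are weakly equivalent within each stratum of $\mathbf T$.

By Lemma 1, any two nested valid sets are conditionally equivalent.

### 3.2. A variance identity and a ratio bound

For $1<K<\infty$, put

$$R=\max\left\{1,\frac{(K-1)^2}{1+\rho K}\right\},$$

and put $R=\infty$ for $K=\infty$. Note that $R=1$ exactly when $K\le\rho+2$.

**Theorem 1.** *Let $\mathbf T\subset\mathbf U$ be conditionally equivalent, and let $\Delta=m_U-m_T$.*

(I) *For all $\alpha$ and $\beta$,*

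$$v(\mathbf U)-v(\mathbf T)=E_1\{(w_U-w_T)^2(Y-m_T)^2\}+E_2\{(\rho+2\alpha-w_U)\Delta^2\}-2\rho\beta E_2(\Delta Y). \tag{4}$$

(II) *If $w_U\le K<\infty$, then*

$$r(\mathbf T)+R\,e(\mathbf T)\le r(\mathbf U)+R\,e(\mathbf U), \tag{5}$$

*and consequently $v_I(\mathbf T)\le R\,v_I(\mathbf U)$.*

**Proof.** We have

$$E_1(w_UY|\mathbf T)=E_1(w_Um_U|\mathbf T)=w_TE_2(m_U|\mathbf T)=E_1(w_TY|\mathbf T).$$

Since $E_1(w_U|\mathbf T)=w_T$ and $Y$ is dichotomous, it follows that $E_1(w_U-w_T|\mathbf T,Y)=0$.

Let $g$ be a quadratic polynomial with leading coefficient $1$, and let $J$ be the first term on the right of (4). We evaluate $E_1\{g(w_U)(Y-m_T)^2\}$ in two ways: by conditioning on $\mathbf U$, and by expanding $g$ about $w_T$. The linear term of the expansion has mean zero, so

$$E_1\{g(w_U)(Y-m_U)^2\}+E_1\{g(w_U)\Delta^2\}=E_1\{g(w_T)(Y-m_T)^2\}+J. \tag{6}$$

Moreover, $E_i(\Delta|\mathbf T)=0$ for $i=1,2$, and hence

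$$\operatorname{var}_i(m_U)=\operatorname{var}_i(m_T)+E_i(\Delta^2). \tag{7}$$

Substituting (6) with $g(w)=w^2-2\alpha w$ and (7) into (2) gives (4).

With $g(w)=(w-1)^2$, the same two equations give

$$r(\mathbf U)-r(\mathbf T)=J-E_1\{(w_U-1)^2\Delta^2\},\qquad e(\mathbf U)-e(\mathbf T)=E_1\{(1+\rho w_U)\Delta^2\}.$$

The inequality $(w-1)^2\le R(1+\rho w)$ holds at $w=0$ and at $w=K$, and so on $[0,K]$ by convexity. This proves (5). The last claim follows because $R\ge1$. $\square$

When $\Delta=0$, identity (4) gives part (I) of Kuroki's theorem. When $w_U=w_T$, the term $E_2(\Delta Y)$ is the mean of his $\operatorname{cov}(t)$, and (4) gives part (II). In these two cases, the NDE version of (4) is Theorem 1 of Okubo [11] with the arms exchanged. In the second case, the sufficiency of $w_T\le\rho+2$ for the NIE is implicit in the last display of the appendix of [7]. Theorem 1 extends it to all conditionally equivalent sets and bounds the loss beyond the threshold.

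Other scales are covered by the delta method. For an indirect effect $h(\mu_1)-h(\theta_T)$ with $h'>0$, take $\beta=0$ and $\alpha=h'(\mu_1)/h'(\theta_T)$. On the odds ratio scale, for example, the smaller set is at least as accurate whenever

$$w_U\le\rho+\frac{2\theta_T(1-\theta_T)}{\mu_1(1-\mu_1)}.$$

## 4. Variable selection from the graph

### 4.1. Motivation and definition

When a study is planned, the graph and the allocation ratio are known, and one may be prepared to bound the imbalance between the arms. The distribution itself is unknown. We therefore compare two sets by their worst case.

Fix $\rho>0$ and $1<K\le\infty$. Let $\mathcal P_K$ be the class of positive distributions that factorize according to $G$ and satisfy $w_N\le K$. Variables other than $X$ and $Y$ may have any finite numbers of categories.

**Definition 3 (Worst-case ratio).** For valid sets $\mathbf T$ and $\mathbf U$, let $\Lambda_I(\mathbf T,\mathbf U)$ be the least constant $\lambda$ such that $v_I(\mathbf T)\le\lambda\,v_I(\mathbf U)$ throughout $\mathcal P_K$, or $\infty$ if there is none. Define $\Lambda_D$ likewise from $v_D$.

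Put $\mathbf A=\operatorname{An}(\mathbf T\cup\{Y\})$, which contains $X$. The ratios are governed by two conditions:

- **(C1)** $\{X,Y\}\perp_H(\mathbf T\setminus\mathbf U)\,|\,\mathbf U\cap\mathbf A$;
- **(C2)** $Y\perp_H(\mathbf T\,\triangle\,\mathbf U)\,|\,\mathbf T\cap\mathbf U$.

Here $\triangle$ denotes symmetric difference. Condition (C1) holds trivially if $\mathbf T\subset\mathbf U$.

### 4.2. The worst-case ratios

**Theorem 2.** *Let $\mathbf T$ and $\mathbf U$ be valid.*

(I) *For the NIE,*

$$\Lambda_I(\mathbf T,\mathbf U)=\begin{cases}1&\text{if (C1) and (C2) hold},\\ R&\text{if (C1) holds and (C2) fails},\\ \infty&\text{if (C1) fails}.\end{cases}$$

*Moreover, for each valid $\mathbf U$ there is a single sequence in $\mathcal P_K$ along which $v_I(\mathbf T)/v_I(\mathbf U)\to\Lambda_I(\mathbf T,\mathbf U)$ for every valid $\mathbf T$.*

(II) *For the NDE, $\Lambda_D(\mathbf T,\mathbf U)=1$ if (C1) and (C2) hold, and $\Lambda_D(\mathbf T,\mathbf U)=\infty$ if (C2) fails. In the remaining case, $\Lambda_D(\mathbf T,\mathbf U)\ge K$.*

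**Proof of the upper bounds.** Put $\mathbf U'=\mathbf U\cap\mathbf A$. A path from $X$ to $Y$ in $H$ that is open given $\mathbf U'$ lies in $\mathbf A$, so it is also open given $\mathbf U$. Hence $\mathbf U'$ is valid. The set $\mathbf T\cup\mathbf U'$ is valid too, because $\mathbf T$ already separates $X$ from $Y$ in the moral graph of $\mathbf A$.

Assume (C1). Applying it to the distribution $Q$ of Lemma 1, we obtain

$$w_{T\cup U'}=w_{U'},\qquad m_{T\cup U'}=m_{U'}.$$

Thus $\mathbf T\cup\mathbf U'$ and $\mathbf U'$ have the same values of $r$, $e$ and $v_D$. For $K<\infty$, apply (5) to $\mathbf T\subset\mathbf T\cup\mathbf U'$ and then to $\mathbf U'\subset\mathbf U$. This gives

$$v_I(\mathbf T)\le r(\mathbf T)+R\,e(\mathbf T)\le r(\mathbf U')+R\,e(\mathbf U')\le r(\mathbf U)+R\,e(\mathbf U)\le R\,v_I(\mathbf U).$$

If (C2) also holds, all four sets have the regression function $Q(Y=1|\mathbf T\cap\mathbf U)$. Then (4) with $\Delta=0$ gives

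$$v(\mathbf T)\le v(\mathbf T\cup\mathbf U')=v(\mathbf U')\le v(\mathbf U)$$

for both effects and every $K$. $\square$

The lower bounds are proved in the Appendix. The proof above uses only $w_U\le K$, so the upper bounds can be applied without any assumption on unobserved variables.

Theorem 2 says exactly when $\mathbf T$ is at least as accurate as $\mathbf U$ throughout $\mathcal P_K$:

| Effect | Necessary and sufficient condition |
|---|---|
| NIE, $K\le\rho+2$ | (C1) |
| NIE, $K>\rho+2$ | (C1) and (C2) |
| NDE, any $K$ | (C1) and (C2) |

For example, consider $X\to S_1\to S_2\to S_3\to Y$ with the direct arrow $X\to Y$. Then $\Lambda_I(\{S_2\},\{S_1,S_3\})=R$. In a balanced trial with $K\le3$, measuring the middle stage is therefore never worse than measuring both outer stages. On the other hand, $\Lambda_I(\{S_i\},\{S_j\})=\infty$ for $i\ne j$. In particular, choosing the direct cause $S_3$ of the response can cost an unbounded factor, however close $K$ is to $1$.

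### 4.3. Variable selection

A valid set is *minimal* if no proper subset is valid. A valid set $\mathbf T$ is *reduced* if no $V\in\mathbf T$ satisfies $Y\perp_HV\,|\,\mathbf T\setminus\{V\}$.

If such a $V$ exists, contraction shows that $\mathbf T\setminus\{V\}$ is valid, and by (4) its deletion increases neither variance. Hence minimal sets are reduced, and for each effect some reduced set is always best. By decomposition and weak union, two distinct reduced sets never satisfy (C2).

**Corollary 1.** *Consider the valid sets of observed variables, and suppose that there is at least one.*

(I) *Throughout $\mathcal P_K$,*

$$\min_{\mathbf T\text{ minimal}}v_I(\mathbf T)\le R\min_{\mathbf U\text{ valid}}v_I(\mathbf U)$$

*for $K<\infty$. The constant $R$ is best possible whenever some reduced set is not minimal. Otherwise it can be replaced by $1$.*

(II) *Let $\mathbf U$ be minimal and let $L<\infty$. There is a distribution in $\mathcal P_K$ with $v_I(\mathbf T)>L\,v_I(\mathbf U)$ for all valid $\mathbf T$, except those for which $\mathbf T\supset\mathbf U$ and $\{X,Y\}\perp_H(\mathbf T\setminus\mathbf U)\,|\,\mathbf U$. The excepted sets always have the same variance as $\mathbf U$.*

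**Proof.** (I) Every valid set contains a minimal one, which gives the inequality. If $\mathbf U$ is reduced but not minimal, then $\Lambda_I(\mathbf T,\mathbf U)\ge R$ for every minimal $\mathbf T$. The sequence in Theorem 2(I) then shows that $R$ cannot be lowered. If all reduced sets are minimal, the two minima coincide.

(II) By Theorem 2(I), it suffices to show that (C1) forces $\mathbf T\supset\mathbf U$. The set $\mathbf U\cap\mathbf A$ is valid, so minimality gives $\mathbf U\subset\mathbf A$. Suppose that $V\in\mathbf U\setminus\mathbf T$. Since $\mathbf U\setminus\{V\}$ is not valid, the moral graph of $\mathbf A$ has a path from $X$ to $Y$ that avoids $\mathbf U\setminus\{V\}$. This path meets $\mathbf T$, necessarily at a vertex of $\mathbf T\setminus\mathbf U$. One of the two parts into which that vertex divides the path avoids $V$, which contradicts (C1). Finally, the excepted sets have $w_T=w_U$ and $m_T=m_U$. $\square$

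Thus, for $K\le\rho+2$, only the minimal sets need to be considered for the NIE, and none of them can be dismissed from the graph alone. Above the threshold, the situation changes.

**Theorem 3.** *Suppose that $K>\rho+2$. Given any two total orders on the reduced sets, there is a distribution in $\mathcal P_K$ under which $v_D$ is strictly increasing in the first order and $v_I$ is strictly increasing in the second.*

The proof is in the Appendix. By Theorem 2, the conclusion is false for $K\le\rho+2$ as soon as some reduced set is not minimal.

## 5. Numerical examples

Consider $X\to S_1\to S_2\to Y$ with the direct arrow $X\to Y$. The simulations in [7, Section 5] use dichotomous variables with

- $\operatorname{pr}(S_1=1|x_1)=0.8$ and $\operatorname{pr}(S_1=1|x_2)=0.2$;
- $\operatorname{pr}(S_2=1|S_1=1)=0.7$ and $\operatorname{pr}(S_2=1|S_1=0)=0.2$;
- $E_1(Y|S_2=1)=0.7$ and $E_1(Y|S_2=0)=0.2$.

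Formula (3) gives

$$v_I(S_2)=0.1275+0.0525\rho,\qquad v_I(S_1)=0.499375+0.01\rho,\qquad v_I(S_1,S_2)=0.45375+0.0525\rho.$$

The table shows $(v_I/n_1)^{1/2}$ for $n_1+n_2=2000$. The simulated standard deviations reported in [7, Table 4] for setting (A.1) are in parentheses.

| $\rho$ | $S_2$ | $S_1$ | $\{S_1,S_2\}$ |
|---|---|---|---|
| $1/9$ | 0.0258 (0.0258) | 0.0500 (0.0503) | 0.0479 (0.0491) |
| $1$ | 0.0134 (0.0134) | 0.0226 (0.0227) | 0.0225 (0.0225) |
| $9$ | 0.0183 (0.0183) | 0.0181 (0.0181) | 0.0227 (0.0229) |

Here $K=4$. Condition (1) guarantees $v_I(S_1)\le v_I(S_1,S_2)$ only for $\rho>4$. Theorem 1 guarantees it for $\rho\ge2$, and bounds the ratio by $1.8$ in the balanced case.

This bound is approached on the same graph. Let $\operatorname{pr}(S_1=1|x_1)=\delta$ and $\operatorname{pr}(S_1=1|x_2)=K\delta$, and let $S_2=(S_1,\xi)$ for a fair coin $\xi$. Put $Y=\xi$ if $S_1=1$, and let $Y$ be an independent fair coin otherwise. Then

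$$\frac{v_I(S_1)}{v_I(S_1,S_2)}=\frac{(K-1)^2}{\delta(K-1)^2+(1-\delta)(1+\rho K)}.$$

The ratio exceeds $1$ exactly when $K>\rho+2$. For $\rho=1$, $K=4$ and $\delta=0.05$, it is about $1.73$.

## 6. Discussion

### 6.1. Conclusion

We have replaced the sufficient conditions of [7, Theorem 4] by necessary and sufficient graphical conditions for both effects, covering all pairs of valid sets. For the NIE, we have also found the exact worst-case loss from using one set in place of another. In a balanced trial with likelihood ratio at most $3$, deleting variables while preserving validity never increases the asymptotic variance of the NIE. The number $3$ cannot be raised.

### 6.2. Future work

Three questions remain. First, when $K$ is finite and only (C2) holds, we have a lower bound for $\Lambda_D$ but not its value. Second, our constructions let the numbers of categories grow with the graph, and the ratios may be smaller if all variables are dichotomous. Third, we have studied the estimators of [7], which do not pool the covariate distribution over the two arms. Estimators that do so, such as those of [19], have different variances and need a separate analysis.

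## Appendix

### Codes

Transmitting a signal along an open path is the standard way to prove completeness of d-separation (Geiger *et al.* [3], Meek [10]). We use a parity version of this device, which lets us combine many paths. All sums of bits are taken modulo $2$.

A *code* consists of finitely many independent fair coins and finitely many recorded bits, each located at a vertex other than $X$ and $Y$. A bit recorded at a vertex is a sum of coins tossed there and bits recorded at its parents. The code has a *message* $\xi$, which is a non-zero sum of coins.

- In an *$X$-code*, the message is a single coin tossed at a child of $X$ in $H$.
- In a *$Y$-code*, the message is a sum of bits recorded at parents of $Y$.

A set *reads* the code if $\xi$ is a sum of bits recorded on the set. Otherwise, by linear algebra, $\xi$ is independent of those bits.

The *sum* of several $Y$-codes runs them on disjoint coins and adds their messages. A set reads the sum if and only if it reads every summand.

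Fix a directed path $\pi$ from $X$ to $Y$ in $H$. Every valid set contains an interior vertex of $\pi$. The *base code* is the $Y$-code that tosses one coin at the second vertex of $\pi$ and copies it along the interior of $\pi$. Every valid set reads it.

**Lemma 2.** *Let $\mathbf T$ and $\mathbf U$ be valid.*

(i) *If $a\in\{X,Y\}$ is not d-separated from $\mathbf T\setminus\mathbf U$ by $\mathbf U\cap\mathbf A$ in $H$, then some $a$-code is read by $\mathbf T$ and not by $\mathbf U$.*

(ii) *If (C2) fails, then some $Y$-code is read by exactly one of $\mathbf T$ and $\mathbf U$. If (C1) holds, that set is $\mathbf U$.*

**Proof.** (i) Take an open path from $a$ to $\mathbf T\setminus\mathbf U$, and stop it at its first vertex $t$ in $\mathbf T\setminus\mathbf U$. The path lies in $\mathbf A$, so its interior non-colliders lie outside $\mathbf T\cup\mathbf U$. Let $c_1,\dots,c_k$ be its colliders, in order from $a$. From each $c_i$, follow a directed path $\gamma_i$, possibly trivial, until it first meets $\mathbf T\cup\{Y\}$.

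In the moral graph of $\mathbf A$, the vertex $a$ and the interior non-colliders form a connected set. This set avoids $\mathbf T$ and is adjacent to every $c_i$. Since $\mathbf T$ separates $X$ from $Y$ in that graph, we conclude the following.

- If $a=X$, the path avoids $Y$ and every $\gamma_i$ ends in $\mathbf T$.
- If $a=Y$, the path avoids $X$. Its first arrow points into $Y$, because $Y$ has no child in $\mathbf A$.

The colliders cut the path into stretches numbered $0,\dots,k$, each with a unique source. Toss a coin $\eta_i$ at the source of stretch $i$. If that source is $X$, toss it at the next vertex instead. Record $\eta_i$ at all vertices of the stretch other than $a$ and the colliders. Record $\eta_{i-1}+\eta_i$ at $c_i$ and along $\gamma_i$, except at $Y$.

Let $I$ be the set of indices $i$ for which $\gamma_i$ ends at $Y$, and put

$$\xi=\eta_0+\sum_{i\in I}(\eta_{i-1}+\eta_i)=\eta_k+\sum_{i\notin I}(\eta_{i-1}+\eta_i).$$

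The first expression shows that this is an $a$-code. The second shows that $\mathbf T$ reads it, since $t$ records $\eta_k$. Every bit recorded on $\mathbf U$ is a sum of two coins, whereas $\xi$ is a sum of an odd number of coins. Hence $\mathbf U$ does not read the code.

(ii) Take a path from $Y$ to $\mathbf T\,\triangle\,\mathbf U$ that is open given $\mathbf T\cap\mathbf U$, and stop it at its first vertex in $\mathbf T\,\triangle\,\mathbf U$. If this vertex lies in $\mathbf T$, the path is also open given $\mathbf U\cap\mathbf A$, and (i) applies. Otherwise, exchange the roles of the two sets.

Now assume (C1), and suppose that $\mathbf T$ reads a $Y$-code. Set $Y=\xi$ and let $X$ be independent of the code. This distribution factorizes according to $H$. Since $Y$ is a function of $\mathbf T$, condition (C1) makes it a function of $\mathbf U\cap\mathbf A$. Hence $\mathbf U$ also reads the code. $\square$

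### Test distributions

A *test distribution* is built in four steps.

1. Run finitely many codes on disjoint coins. The message of each $X$-code may be given a bias that depends on $X$.
2. At the second vertex of $\pi$, generate a bit $B$ whose law may depend on $X$, and copy it along the interior of $\pi$.
3. Copy $X$ along a directed path to $Y$ that starts with a direct arrow. These copies lie outside $\mathbf N$.
4. Give $Y$ any conditional law given $X$, $B$ and the messages of the $Y$-codes.

The value of each vertex other than $X$ and $Y$ is the list of bits recorded there. The distribution factorizes according to $G$. Given $X$, the bit $B$ and the different codes are independent.

It follows that, for a valid set $\mathbf T$, the ratio $w_T$ is the product of $w_B$ and the likelihood ratios of the $X$-messages that $\mathbf T$ reads. The $Y$-messages that $\mathbf T$ does not read remain independent fair coins given $X$ and $\mathbf T$.

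**Lemma 3.** *Suppose that the joint likelihood ratio of $B$ and the $X$-messages is bounded by a finite $K'<K$. Then there is a sequence in $\mathcal P_K$ along which $v_D(\mathbf T)$ and $v_I(\mathbf T)$ converge to their values under the test distribution, for every valid $\mathbf T$.*

**Proof.** Add a constant bit at any vertex other than $X$ and $Y$ that records nothing. Modify the mechanism of each vertex other than $X$ so that, independently with probability $\gamma$, it outputs a uniformly random value. The resulting distribution is positive and factorizes according to $G$. The set $\mathbf N$ still depends on $X$ only through $B$ and the $X$-messages, so $w_N\le K'$.

Let $\gamma\to0$. On cells of $\mathbf T$ with positive limiting probability in the first arm, $w_T$ and $m_T$ converge. The other cells have vanishing probability in both arms, and $w_T$ and $m_T$ are bounded on them. Hence every term in (3) converges. $\square$

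It therefore suffices to work with test distributions. The resulting strict inequalities persist on open sets of conditional probability tables. Since faithful distributions are dense in these tables (Meek [10]), the examples may also be taken faithful to $G$.

### Lower bounds in Theorem 2(I)

Fix $\mathbf U$ and a number $b\in(1,K)$. If $K>\rho+2$, take $b>\rho+2$. We use two groups of codes.

First, for each valid $\mathbf T$ that violates (C1), Lemma 2(i) supplies a code read by $\mathbf T$ and not by $\mathbf U$. Let $\xi_1,\dots,\xi_p$ be the messages of the $Y$-codes among these. Let each $X$-message equal $1$ with probability $1/2$ in the first arm and $1/2+\varepsilon$ in the second.

Second, define a $Y$-code with message $\xi_0$. If $K\le\rho+2$, it is the base code. If $K>\rho+2$, it is the sum of the base code and one code from Lemma 2(ii) for each valid $\mathbf T$ that satisfies (C1) but not (C2). In both cases $\mathbf U$ reads it. In the latter case, none of those sets $\mathbf T$ does.

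Let $\operatorname{pr}(B=1|x_1)=\delta$ and $\operatorname{pr}(B=1|x_2)=b\delta$. If $B=1$, put $Y=\xi_0$. If $B=0$, let $Y=1$ with probability

$$\frac12+\varepsilon\sum_{j=1}^p(-1)^{\xi_j}.$$

Fix $\varepsilon>0$ so small that this probability lies in $[1/4,3/4]$ and that Lemma 3 applies for all small $\delta$. Then let $\delta\to0$. For every valid $\mathbf T$, the mean of $m_T$ is $1/2$ in both arms.

On $\{B=1\}$ we have $m_U=Y$. On $\{B=0\}$ we have $m_U=1/2$ and $w_U=1+O(\delta)$. Therefore

$$v_I(\mathbf U)=\frac{\delta(1+\rho b)}4+O(\delta^2).$$

For a valid set $\mathbf T$, we have three lower bounds.

1. If $\mathbf T$ reads $\xi_0$, then $v_I(\mathbf T)\ge e(\mathbf T)\ge\delta(1+\rho b)/4$.
2. If $\mathbf T$ does not read $\xi_0$, then $b>\rho+2$ and $m_T=1/2$ on $\{B=1\}$. Since $E_1(w_T|B=1)=b$, Jensen's inequality gives
$$v_I(\mathbf T)\ge r(\mathbf T)\ge\frac{\delta(b-1)^2}{4}>\frac{\delta(1+\rho b)}{4}.$$
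3. If $\mathbf T$ violates (C1), it reads a code of the first group. If that is a $Y$-code, then $e(\mathbf T)\ge(1-\delta)\varepsilon^2$. If it is an $X$-code, then
$$r(\mathbf T)\ge\tfrac3{16}(1-\delta)\operatorname{var}_1(w_T|B=0)\ge\tfrac34\varepsilon^2+O(\delta).$$

Hence the lower limit of $v_I(\mathbf T)/v_I(\mathbf U)$ is at least $1$ for every $\mathbf T$. It is at least $(b-1)^2/(1+\rho b)$ if $K>\rho+2$ and $\mathbf T$ satisfies (C1) but not (C2). It is infinite if (C1) fails.

There are only finitely many valid sets. Letting $b\uparrow K$, with $\delta$ small enough at each step, and applying Lemma 3, we obtain one sequence in $\mathcal P_K$ that attains all the lower bounds. The upper bounds of Section 4.2 then give convergence. $\square$

### Lower bounds in Theorem 2(II)

If all variables are independent, all valid sets have the same positive $v_D$. Hence $\Lambda_D\ge1$.

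Suppose that (C2) fails, and take the code of Lemma 2(ii).

- If $\mathbf U$ reads it, let $B$ be independent of $X$ and put $Y=\xi$. Then $v_D(\mathbf U)=0$ and $v_D(\mathbf T)=(1+\rho)/4$.
- If $\mathbf T$ reads it, run $k$ independent copies and put $q=2^{-k}$. Let $\operatorname{pr}(B=1|x_1)=\delta$ and $\operatorname{pr}(B=1|x_2)=b\delta$, where $0<b<1$ and $1/(1-\delta)<K$. Put $Y=1$ exactly when $X=x_1$, $B=1$ and all $k$ messages vanish. By (3),
$$v_D(\mathbf T)=\rho\,b\delta q(1-b\delta q),\qquad v_D(\mathbf U)\le b\delta q(b+\rho q).$$
The ratio tends to infinity as $b,q\to0$.

In either case, Lemma 3 gives $\Lambda_D=\infty$.

Suppose finally that (C2) holds and (C1) fails. By decomposition and weak union, (C2) implies $Y\perp_H(\mathbf T\setminus\mathbf U)\,|\,\mathbf U\cap\mathbf A$. The failure of (C1) is therefore due to $X$, and Lemma 2(i) supplies an $X$-code read by $\mathbf T$ and not by $\mathbf U$.

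For $b\in(1,K)$, let its message equal $1$ with probability $1/b$ in the first arm and with probability $1$ in the second. Let $B$ be independent of $X$. Let $Y$ be an independent fair coin in the first arm and $0$ in the second. Then $v_D(\mathbf T)=b/4$ and $v_D(\mathbf U)=1/4$. Applying Lemma 3 and letting $b\uparrow K$ gives $\Lambda_D\ge K$. $\square$

### Proof of Theorem 3

For reduced sets, write $\mathbf S\preceq\mathbf T$ if $\mathbf T$ reads every $Y$-code that $\mathbf S$ reads. This relation is reflexive and transitive. Distinct reduced sets violate (C2), so it is antisymmetric by Lemma 2(ii). In a linear extension, its incidence matrix is triangular with unit diagonal. Hence every real function on the reduced sets has the form

$$\mathbf T\mapsto\sum_{\mathbf S\preceq\mathbf T}c_S.$$

Let $(d_S)$ and $(c_S)$ represent in this way the ranks in the first and second orders, respectively.

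For each reduced $\mathbf S$, take the base code and, for every reduced $\mathbf T$ with $\mathbf S\not\preceq\mathbf T$, a $Y$-code read by $\mathbf S$ and not by $\mathbf T$. Let $\xi_S$ be the message of their sum. A reduced set $\mathbf T$ reads this sum if and only if $\mathbf S\preceq\mathbf T$. Run all these sums on disjoint coins.

Choose $B$, non-degenerate in both arms, so that $w_B$ takes one value in $(\rho+2,K)$ and one value below $1$. For functions $f_S$ and numbers $s_S$ to be chosen, let $Y=1$ with probability

$$\frac12+\varepsilon\sum_{\mathbf S}f_S(B)(-1)^{\xi_S}\quad\text{in arm }x_1,\qquad \frac12+\varepsilon\sum_{\mathbf S}s_Sf_S(B)(-1)^{\xi_S}\quad\text{in arm }x_2.$$

For reduced $\mathbf T$, we have

$$w_T=w_B,\qquad m_T=\frac12+\varepsilon\sum_{\mathbf S\preceq\mathbf T}f_S(B)(-1)^{\xi_S}.$$

The signs $(-1)^{\xi_S}$ are independent and have mean zero given $X$ and $B$. Thus (2) becomes

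$$v(\mathbf T)=\text{const}+\varepsilon^2\sum_{\mathbf S\preceq\mathbf T}E_2\{(\rho+2\alpha-w_B-2\rho\beta s_S)f_S(B)^2\},$$

where the constant does not depend on $\mathbf T$.

Since $\rho+2-w_B$ takes both signs, we can choose $f_S\not\equiv0$ such that

$$E_2\{(\rho+2-w_B)f_S(B)^2\}=c_S.$$

We can then solve

$$E_2\{(\rho-w_B-2\rho s_S)f_S(B)^2\}=d_S$$

for $s_S$. Take $\varepsilon>0$ so small that all the probabilities above lie in $(0,1)$. Up to additive constants, $v_D$ and $v_I$ are now $\varepsilon^2$ times the two prescribed ranks. Lemma 3 gives a distribution in $\mathcal P_K$ with the same strict orders. $\square$
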